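# OPTIMAL WEIGHTS FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS WHOSE SOLUTION SET IS A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how fast a self-adaptive viscosity method for a split equilibrium problem and an infinite family of nonexpansive multi-valued mappings can be made by choosing the weights of its infinite convex combination well. We work in $\mathbb R^d$, under the endpoint condition and linear error bounds that do not involve the weights, and we assume that the solution set is a convex body. For every such body we find, up to a constant factor, the best worst-case bound on the distance to the solution set that weights prescribed in advance can guarantee. Weights that vary with the step attain it, and constant weights attain it up to a squared logarithm. For viscosity parameters $1/(n+1)$, the bound is $(\log n)^{d-1}/n$ for every polytope. It is $n^{-1/2}$ for a product of two discs, where families of projections allow $n^{-2/3}$. In dimensions two and three, its exponent is determined by the volume entropy of the Hilbert geometry of the solution set.

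Keywords: split equilibrium problem; multi-valued mappings; optimal weights; rate of convergence; Macbeath region

MSC2020 *Mathematics Subject Classification*: 47H09, 47J25, 47H05, 52A27.

## 1. INTRODUCTION

Let $d\ge2$, let $C\subset\mathbb R^d$ be closed and convex, and write $K(C)$ for its nonempty compact subsets, with the Pompeiu–Hausdorff metric $\mathcal H$. A mapping $T:C\to K(C)$ is *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ on $C$. We put $F(T)=\{x:x\in Tx\}$.

Let $Q$ be a closed convex subset of a real Hilbert space $H$, and let $A:\mathbb R^d\to H$ be linear. We consider bifunctions $F_1$ on $C$ and $F_2$ on $Q$ that vanish on the diagonal and are monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Put $EP(F_1)=\{x\in C:F_1(x,\cdot)\ge0\}$, and similarly for $F_2$. The split equilibrium problem studied by Kazmi and Rizvi [9] has the solution set
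$$\Theta=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

To find a point of $\Gamma=\Theta\cap\bigcap_{i\ge1}F(T_i)$, Abass, Ogbuisi and Mewomo [1] combined the resolvents $T_r^{F}$ of Lemma 2.1 with the viscosity step of Marino and Xu [11]:
$$\begin{cases}
u_n=T^{F_1}_{r_n}(x_n-\xi_nA^*w_n),& w_n=Ax_n-T^{F_2}_{r_n}Ax_n,\\
y_n=\lambda_{n,0}u_n+\sum_{i\ge1}\lambda_{n,i}z_n^i,& z_n^i\in T_iu_n,\\
x_{n+1}=\gamma_n\tau f(x_n)+(I-\gamma_nD)y_n.
\end{cases}\tag{1}$$
Here $r_n>0$, $f$ is a $\mu$-contraction of $\mathbb R^d$, $D$ is linear with $\langle Dx,x\rangle\ge\bar\tau\|x\|^2$, $\tau>0$, and $\beta:=\bar\tau-\tau\mu>0$. For some $\varepsilon>0$, the step size satisfies $\varepsilon\le\xi_n\le\|w_n\|^2/\|A^*w_n\|^2$ whenever $w_n\ne0$. The weights $\lambda_{n,i}\ge0$ have sum $1$ for each $n$. In [1] they are positive and *constant*, that is, independent of $n$, and the numerical example takes them to be $2^{-i-1}$. We assume throughout that
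$$\gamma_n\in(0,1),\qquad\gamma_n\downarrow0,\qquad b:=\limsup_n\,(1/\gamma_{n+1}-1/\gamma_n)<\infty.\tag{2}$$
These conditions imply $\sum\gamma_n=\infty$.

No rate is given in [1]. For finitely many convex sets, Barros et al. [3] recently obtained rates for Halpern iterations under error bounds. For countable families, the preprint [16] obtains feasibility error $O(1/n)$ and norm error $O(n^{-1/2})$ from an error bound that contains the weights. A weighted error bound also underlies the linear rates of Necoara et al. [12] for random projections, and Hermer et al. [8] showed that such a bound is necessary for linear convergence in expectation. In these results on infinite families, the quality of the weights is a hypothesis.

This leads us to ask what the best weights achieve when the hypotheses concern only the problem.

**Definition 1.1.** *The problem, with its parameters $r_n$, is* regular *if:*

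*(R1) each $T_i:C\to K(C)$ is nonexpansive, and $T_ip=\{p\}$ for $p\in\Gamma$;*

*(R2) $\Gamma$ is a convex body, that is, a compact convex set with nonempty interior;*

*(R3) on each bounded set there is a constant $\kappa$ such that, for all $n$,*
$$\operatorname{dist}(x,\Theta)\le\kappa\max\{\|x-T^{F_1}_{r_n}x\|,\|Ax-T^{F_2}_{r_n}Ax\|\},\tag{3}$$
$$\operatorname{dist}(x,\Gamma)\le\kappa\max\{\operatorname{dist}(x,\Theta),\ \sup_i\operatorname{dist}(x,T_ix)\}\quad(x\in C).\tag{4}$$

The endpoint condition $T_ip=\{p\}$ is used implicitly in [1, (24)].

**Definition 1.2.** *Fix $\{\gamma_n\}$ and a convex body $\Gamma$. A positive sequence $\{\sigma_n\}$ is* attainable *if every regular problem with solution set $\Gamma$ has weights, depending only on the problem and on $\{\gamma_n\}$, for which (1) gives $\operatorname{dist}(x_n,\Gamma)=O(\sigma_n)$. For fixed $D,\tau,\mu,\varepsilon$, this estimate must be uniform over all choices of $z_n^i$ and $\xi_n$, and over bounded sets of $x_1$ and $f(0)$.*

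We associate with $\Gamma$ a purely geometric function $\omega$ and prove that a nonincreasing sequence is attainable exactly when $\omega(\gamma_n)=O(\sigma_n)$. The function is built from the regions of Macbeath [10], whose use in covering the boundary of a convex body goes back to Ewald, Larman and Rogers [7]; see also [2]. The main new steps are a Harnack-type inequality for residuals of nonexpansive mappings (Lemma 2.5) and a construction that matches it (Lemma 2.7). The weights we construct use knowledge of $\Gamma$, so the result measures what is possible and is not a practical recipe.

## 2. PRELIMINARIES

We write $\mathbb B$ for the closed unit ball, and $\asymp$ for equality up to positive constant factors. The first three lemmas are known.

**Lemma 2.1.** [6] *For a bifunction $F$ on $C$ as above, $r>0$ and any $x$, there is exactly one $z=T^F_rx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$. The same holds on $Q$.*

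**Lemma 2.2.** (Minkowski; see [14, Section 2.3]) *An affine function $a\ge0$ on a $d$-dimensional convex body with centroid $z_0$ satisfies $a\le(d+1)a(z_0)$ on that body.*

**Lemma 2.3.** (Minty, Debrunner–Flor; see [4, Chapters 21 and 23]) *A monotone operator on a nonempty subset of $\mathbb R^d$ with values in a closed ball has a maximal monotone extension $\tilde G$ with values in the same ball. The resolvent $(I+\tilde G)^{-1}$ is everywhere defined and firmly nonexpansive.*

In geometric arguments we take an interior point of $\Gamma$ as the origin, so that $\rho\mathbb B\subset\Gamma\subset R\mathbb B$. This is harmless, because the conclusions applied to (1) are translation invariant. Let $|x|_\Gamma$ be the gauge of $\Gamma$, and let $\Gamma^\circ\subset\rho^{-1}\mathbb B$ be its polar. For $x\notin\Gamma$,
$$\rho(|x|_\Gamma-1)\le\operatorname{dist}(x,\Gamma)\le R(|x|_\Gamma-1).\tag{5}$$

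**Definition 2.1.** *For $\delta>0$ and $\nu\in\Gamma^\circ$, put $a_\nu(x)=1+\delta-\langle\nu,x\rangle$. The* tent *with centre $p\in\Gamma$ is*
$$k_\delta(p,y)=\Big(1-\max_{\nu\in\Gamma^\circ}\Big|\frac{a_\nu(y)}{a_\nu(p)}-1\Big|\Big)_+.$$
*Taking the infimum over finite sums, define*
$$\mathcal N(\delta)=\inf\Big\{\sum_jc_j:\ c_j\ge0,\ p_j\in\partial\Gamma,\ \sum_jc_jk_\delta(p_j,\cdot)\ge1\text{ on }\partial\Gamma\Big\},$$
*and put $\omega(t)=\inf\{\delta>0:t\,\mathcal N(\delta)\le\delta\}$.*

The graph of a tent is a cone of height one with apex above $p$. Its base is the Macbeath region $\Omega\cap(2p-\Omega)$ of $\Omega=(1+\delta)\Gamma$. If $k=k_\delta(p,y)>0$, then
$$k\,a_\nu(p)\le a_\nu(y)<2a_\nu(p)\quad(\nu\in\Gamma^\circ),\qquad 2p-y\in(1+\delta)\Gamma.\tag{6}$$

Tents are continuous and nondecreasing in $\delta$, so $\mathcal N$ is finite, nonincreasing and at least $1$. It follows that $\omega$ is nondecreasing, that $\omega(t)/t$ is nonincreasing, and that $t\le\omega(t)\to0$ as $t\to0$. Moreover,
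$$\mathcal N(\delta)\le\omega(t)/t\ \text{ if }\delta>\omega(t),\qquad\mathcal N(\delta)\ge\omega(t)/t\ \text{ if }\delta<\omega(t).\tag{7}$$

The next lemma adapts the classical estimate for Fejér monotone sequences whose target set has interior points [4, Chapter 5].

**Lemma 2.4.** *The function*
$$V(x)=\inf\{\|x-p\|^2/s:\ s>0,\ p+s\mathbb B\subset\Gamma\}$$
*is convex. On bounded sets it is Lipschitz and $V\asymp\operatorname{dist}(\cdot,\Gamma)$. If $\|z-p\|\le\|x-p\|$ for all $p\in\Gamma$, then $V(z)\le V(x)-2\|x-z\|$.*

*Proof.* The quotient is jointly convex in $(x,p,s)$, and the constraint is convex. Thus $V$ is finite and convex, hence Lipschitz on bounded sets. It vanishes on $\Gamma$. For $x\notin\Gamma$ we have $\|x-p\|\ge\operatorname{dist}(x,\Gamma)+s$, so $V(x)\ge4\operatorname{dist}(x,\Gamma)$.

For $z\ne x$, apply the last hypothesis at $p+s(x-z)/\|x-z\|$. This gives $\|z-p\|^2\le\|x-p\|^2-2s\|x-z\|$. Divide by $s$ and take the infimum. □

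**Lemma 2.5.** *Let $\Gamma\subset C$, and let $T:C\to K(C)$ be nonexpansive with $Tv=\{v\}$ on $\Gamma$. Suppose that $0<\delta\le1/6$, $p,p'\in\partial\Gamma$ and $k=k_\delta(p,p')>0$. If $y=sp'\in C$ with $s\ge1/(1-3\delta)$, then $x=p/(1-\delta)$ lies in $\operatorname{conv}(\Gamma\cup\{y\})\subset C$, and*
$$\operatorname{dist}(y,Ty)\ge\frac{\rho\,k}{40R^2\delta}\operatorname{dist}(x,Tx)^2.$$

*Proof.* Let $v,v'\in C$ and $g\in v-Tv$. Nonexpansiveness provides $g'\in v'-Tv'$ with
$$\|g-g'\|^2\le2\langle g-g',v-v'\rangle.\tag{8}$$
If $v'\in\Gamma$, then $g'=0$. Consequently $\langle g,v\rangle\ge\max_\Gamma\langle g,\cdot\rangle\ge\rho\|g\|$.

Put $y_0=p'/(1-3\delta)\in[0,y]$, so that $\|y_0\|\le2R$. For each $g\in y-Ty$, (8) gives $g_0\in y_0-Ty_0$ with
$$2R\|g\|\ge\langle g,y_0\rangle\ge\langle g_0,y_0\rangle\ge\rho\|g_0\|.\tag{9}$$

By (6), $v=(2p-p')/(1+\delta)$ belongs to $\Gamma$. Also $x=\alpha y_0+(1-\alpha)v$, where $\alpha=\frac{1-3\delta}{2(1-\delta)}\in(0,\frac12)$. Using (8) twice, we find $g'\in x-Tx$ with
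$$\langle g_0,y_0-x\rangle\ge\langle g',y_0-x\rangle=\frac{1-\alpha}{\alpha}\langle g',x-v\rangle\ge\frac12\|g'\|^2.$$

If $g_0=0$, then $g'=0$ and we are done. Otherwise $\nu=g_0/\langle g_0,y_0\rangle$ lies in $\Gamma^\circ$, and $a_\nu(p')=4\delta$. By (6),
$$\langle\nu,y_0-x\rangle\le\frac{a_\nu(p)}{1-\delta}\le\frac{5\delta}{k}.$$
Therefore $\|g'\|^2\le20R\delta\|g_0\|/k$. Now use (9). □

**Lemma 2.6.** *For a regular problem there is $c>0$ with the following property. For each $\delta\in(0,1/6]$, some probability vector $(\pi_i)_{i\ge1}$ satisfies*
$$\operatorname{dist}(y,\Theta)+\sum_i\pi_i\operatorname{dist}(y,T_iy)\ge\frac{c\,\delta}{\mathcal N(\delta)}$$
*for all $y\in C$ with $\operatorname{dist}(y,\Gamma)\ge6R\delta$.*

*Proof.* Add the projection $T_0=P_\Theta$ to the family. Choose $c_j,p_j$ as in Definition 2.1 with $\sum c_j\le2\mathcal N(\delta)$, and put $x^j=p_j/(1-\delta)$. If $x^j\in C$, then (4) and (5) give $i_j\ge0$ with $\operatorname{dist}(x^j,T_{i_j}x^j)\ge\rho\delta/(2\kappa)$, where $\kappa$ is the constant for $2\Gamma$. Otherwise put $i_j=1$.

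For $y$ as stated, $|y|_\Gamma\ge1+6\delta\ge1/(1-3\delta)$. Put $p'=y/|y|_\Gamma$. Applying Lemma 2.5 to each $j$ with $k_\delta(p_j,p')>0$, we get
$$\sum_jc_j\operatorname{dist}(y,T_{i_j}y)\ge2c\delta\sum_jc_jk_\delta(p_j,p')\ge2c\delta,$$
where $c$ depends only on $\rho,R,\kappa$. Divide by $\sum c_j$. The terms with $i_j=0$ then contribute at most $\operatorname{dist}(y,\Theta)$, and their mass may be assigned to the index $1$. □

The last lemma gives a mapping whose residual is large at a prescribed point, but is bounded near $\partial\Gamma$ by a fixed number of tents. The operator in its proof is modelled on Rockafellar's monotone operator of a saddle function [13].

**Lemma 2.7.** *There are $N=N(d)$ and $c=c(d,\rho,R)>0$ with the following property. Let $0<\delta\le1$, $h=\delta/100$ and $|x|_\Gamma=1+\eta$ with $0<\eta\le h/2$. Then there are a firmly nonexpansive $J:\mathbb R^d\to\mathbb R^d$ and points $p_1,\dots,p_N\in\partial\Gamma$ such that:*

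*(a) $J$ fixes $(1+\eta/8)\Gamma$ pointwise;*

*(b) $\|y-Jy\|\le2h/\rho$ for all $y$;*

*(c) $\|x-Jx\|\ge c\eta$;*

*(d) $\|y-Jy\|\le\frac{4h}{\rho}\sum_{j}k_\delta(p_j,p')$ whenever $p'\in\partial\Gamma$ and $\|y-p'\|\le\rho h$.*

*Proof.* Put $U=(1+h)\Gamma$. On $U$ we have $a_\nu\ge99h$. Call $y,y'\in U$ *close* if $a_\nu(y)$ and $a_\nu(y')$ differ by a factor of at most $100/99$ for every $\nu\in\Gamma^\circ$. Points of $U$ at distance at most $\rho h$ are close. So are $v\in\partial\Gamma$ and $(1+s)v$ for $0\le s\le h$, since $\langle\nu,v\rangle\le1$ and $-\langle\nu,v\rangle\le a_\nu(v)$.

*Choice of a cap.* Put $p=x/|x|_\Gamma$, and choose $\ell_0\in\Gamma^\circ$ with $\langle\ell_0,p\rangle=1$. The functions $a_\nu/a_\nu(p)$ are exactly the affine functions that are nonnegative on $(1+\delta)\Gamma$ and equal $1$ at $p$. They form a $d$-dimensional convex body. Let $a_{\ell_1}/a_{\ell_1}(p)$ be its centroid. Lemma 2.2, applied to evaluation at $y$, gives
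$$\frac{a_\nu(y)}{a_\nu(p)}\le(d+1)\frac{a_{\ell_1}(y)}{a_{\ell_1}(p)}\qquad(y\in U,\ \nu\in\Gamma^\circ).\tag{10}$$
With $y=0$ and $\nu=\ell_0$, this yields $\langle\ell_1,p\rangle\ge1-d\delta$.

Put $\theta=\eta/(4d\delta)$ and $\ell=(1-\theta)\ell_0+\theta\ell_1$. Then $\langle\ell,p\rangle\ge1-\eta/4$, so $\langle\ell,x\rangle\ge1+\eta/2$. Hence the cap
$$Z=\{y\in U:\langle\ell,y\rangle\ge1+\eta/8\}$$
contains the ball $B_x=x+\frac14\rho\eta\,\mathbb B$ in its interior. Let $z_0$ be the centroid of $Z$, and define on $U$
$$\varphi(y)=(\langle\ell,y\rangle-1-\eta/8)_+,\qquad L(y)=\min_{\nu\in\Gamma^\circ}\frac{a_\nu(y)}{a_\nu(z_0)}\in(0,1].$$
Since $\theta a_{\ell_1}(z_0)\le a_\ell(z_0)\le\delta\le a_{\ell_1}(p)$, (10) gives $L(p)\ge\theta/(d+1)$. By closeness,
$$hL(y)\ge\frac{\eta}{800d(d+1)}\qquad(y\in B_x).\tag{11}$$

*The mapping.* For $y\in U$, let $\nu=\nu(y)$ attain the minimum defining $L(y)$. Set $Gy=0$ if $\varphi(y)=0$, and otherwise set
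$$Gy=h\Big(L(y)\,\ell+\varphi(y)\frac{\nu}{a_\nu(z_0)}\Big).$$
If $\varphi(y)>0$ and $y'\in U$, then
$$\langle\ell,y'-y\rangle\le\varphi(y')-\varphi(y),\qquad\frac{\langle\nu,y'-y\rangle}{a_\nu(z_0)}\le L(y)-L(y').$$
Consequently
$$\langle Gy,y'-y\rangle\le h\big(L(y)\varphi(y')-\varphi(y)L(y')\big).$$
This also holds when $\varphi(y)=0$. The right side is antisymmetric in $y,y'$, so $G$ is monotone. Since $\varphi(y)\le h\le a_\nu(y)$, we have $\|Gy\|\le2hL(y)/\rho$.

Let $J$ be the resolvent given by Lemma 2.3. Then (b) holds. For $y\in U$ we have $J(y+Gy)=y$, so
$$\|y-Jy\|\le\|Gy\|\le\frac{2h}{\rho}L(y)\mathbf 1_Z(y).\tag{12}$$
The first inequality gives (a).

*Proof of (c).* We may assume that $Jx$ is interior to $B_x$, since otherwise $\|x-Jx\|\ge\rho\eta/4$. Take $y=sJx\in B_x$ with $0<s<1$. Monotonicity of the extension of $G$, together with $\langle\nu,y\rangle\ge-a_\nu(y)$, gives
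$$\langle x-Jx,y\rangle\ge\langle Gy,y\rangle\ge hL(y)\big(\langle\ell,y\rangle-\varphi(y)\big)\ge hL(y).$$
Now use (11) and $\|y\|\le2R$.

*Proof of (d).* In the norm with unit ball $Z-Z$, the set $Z$ has a $\frac1{300(d+1)}$-net $y_1,\dots,y_N\in Z$, where $N$ depends only on $d$. Write $\hat y=(z_0+3y)/4$, and put $p_j=\hat y_j/|\hat y_j|_\Gamma$.

By (12), we need only consider $y\in Z$. For some $j$, Lemma 2.2 gives $|a_\nu(y)-a_\nu(y_j)|\le a_\nu(z_0)/300$ for all $\nu$. Both $a_\nu(\hat y)$ and $a_\nu(\hat y_j)$ are at least $a_\nu(z_0)/4$, so $\hat y$ and $\hat y_j$ are close. The pairs $\hat y_j,p_j$ and $y,p'$ are close as well. Since $L(y)\le a_\nu(y)/a_\nu(\hat y)\le4/3$, we obtain
$$\frac{L(y)}2\le\frac{a_\nu(p')}{a_\nu(p_j)}\le\frac32.$$
Thus $k_\delta(p_j,p')\ge L(y)/2$, and (12) gives (d). □

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $\Gamma\subset\mathbb R^d$ be a convex body, and assume (2). Then:*

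*(i) $\sigma_n=\omega(\gamma_n)$ is attainable with positive weights;*

*(ii) $\sigma_n=\omega\big(\gamma_n\log_2^2(1/\gamma_n)\big)$ is attainable with positive constant weights.*

*If $b<2\beta$, then in either case these weights also give $\|x_n-q\|^2=O(\sigma_n)$, where $q\in\Gamma$ is the unique solution of*
$$\langle(D-\tau f)q,q-p\rangle\le0\qquad(p\in\Gamma).$$

*Proof.* Fix a regular problem with solution set $\Gamma$.

*Step 1: the weights.* For $j\ge3$, let $\pi^j$ be given by Lemma 2.6 with $\delta_j=2^{-j}$. In case (i), put $b_{n,j}=(\sigma_n/\delta_j)^{1/2}$ if $\delta_j>\sigma_n$, and $b_{n,j}=0$ otherwise. In case (ii), put $b_{n,j}=j^{-2}$. In both cases $b_{n,j}\le1$ and $\sum_jb_{n,j}\le4$. Set
$$\lambda_{n,i}=2^{-i-2}+\frac18\sum_jb_{n,j}\pi_i^j\qquad(i\ge1),$$
and give the remaining mass to $\lambda_{n,0}$.

For large $n$, the properties of $\omega$ and (2) give
$$\gamma_n\le\sigma_n,\qquad1\le\frac{\sigma_n}{\sigma_{n+1}}\le\frac{\gamma_n}{\gamma_{n+1}}\le1+(b+o(1))\gamma_n.\tag{13}$$
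If also $\delta_j>\sigma_n$, then $j<\log_2(1/\gamma_n)$, and (7) gives in both cases
$$b_{n,j}\,\delta_j/\mathcal N(\delta_j)\ge\gamma_n(\delta_j/\sigma_n)^{1/2}.$$

Write $\Phi_n=\operatorname{dist}(u_n,\Theta)+\sum_{i\ge1}\lambda_{n,i}\operatorname{dist}(u_n,T_iu_n)$. Given $K\ge1$ and large $n$, choose $j$ with $K\sigma_n<\delta_j\le2K\sigma_n$. Lemma 2.6 shows that
$$\operatorname{dist}(u_n,\Gamma)\ge12RK\sigma_n\quad\Longrightarrow\quad\Phi_n\ge\tfrac c8\sqrt K\,\gamma_n.\tag{14}$$

*Step 2: a descent inequality.* Put $v_n=x_n-\xi_nA^*w_n$. Firm nonexpansiveness gives
$$\|w_n\|^2\le\langle A^*w_n,x_n-p\rangle\qquad(p\in\Theta).\tag{15}$$
The step size rule, Lemma 2.1 and (R1) therefore imply
$$\|z_n^i-p\|\le\|u_n-p\|\le\|v_n-p\|\le\|x_n-p\|\qquad(p\in\Gamma).\tag{16}$$
Since $\|I-\gamma_nD\|\le1-\bar\tau\gamma_n+\frac12\|D\|^2\gamma_n^2$, it follows that
$$\|x_{n+1}-p-\gamma_n(\tau f(p)-Dp)\|\le\big(1-\beta\gamma_n+O(\gamma_n^2)\big)\|x_n-p\|.\tag{17}$$
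Hence all the sequences are bounded. This bound, and the constants and starting indices below, are uniform in the sense of Definition 1.2.

Let $S_n=\|x_n-v_n\|+\|v_n-u_n\|$. Then $\|x_n-T_{r_n}^{F_1}x_n\|\le2S_n$, while (15) gives $\|w_n\|^2\le\varepsilon^{-1}S_n\operatorname{dist}(x_n,\Theta)$. By (3),
$$\operatorname{dist}(u_n,\Theta)\le\big(1+\max\{2\kappa,\kappa^2/\varepsilon\}\big)S_n.$$
Lemma 2.4, (16) and $\|x_{n+1}-y_n\|=O(\gamma_n)$ give, for some $M$,
$$V(u_n)\le V(x_n)-2S_n,\qquad V(x_{n+1})\le V(u_n)-2\sum_{i\ge1}\lambda_{n,i}\|u_n-z_n^i\|+M\gamma_n.$$
Thus, for some $c'>0$,
$$V(x_{n+1})\le\min\{V(x_n)-c'\Phi_n,\ V(u_n)\}+M\gamma_n.\tag{18}$$

*Step 3: the distance.* Choose $K$ with $cc'\sqrt K/8\ge M+1$. Use the first entry of (18) when the hypothesis of (14) holds, and the second entry otherwise. For some $K'$ and all large $n$, this gives
$$V(x_{n+1})\le\max\{V(x_n)-\gamma_n,\ K'\sigma_{n+1}\}.$$
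By (13) and $\sigma_n\to0$, we have $\sigma_n-\sigma_{n+1}=o(\gamma_n)$. So $W_n=V(x_n)-K'\sigma_n$ eventually satisfies $W_{n+1}\le\max\{W_n-\gamma_n/2,0\}$. As $\sum\gamma_n=\infty$, we get $W_n\le0$ for all large $n$. Lemma 2.4 now proves (i) and (ii).

*Step 4: the norm.* As in [3], we pass from the distance to the norm. The point $q$ exists and is unique because $D-\tau f$ is Lipschitz and strongly monotone. The vector $\zeta=\tau f(q)-Dq$ satisfies $\langle\zeta,x-q\rangle\le\|\zeta\|\operatorname{dist}(x,\Gamma)$ for all $x$. By (17),
$$\|x_{n+1}-q\|^2\le\big(1-2\beta\gamma_n+O(\gamma_n^2)\big)\|x_n-q\|^2+2\gamma_n\|\zeta\|\operatorname{dist}(x_{n+1},\Gamma).$$
By (13), the quotients $E_n=\|x_n-q\|^2/\sigma_n$ satisfy
$$E_{n+1}\le\big(1-(2\beta-b-o(1))\gamma_n\big)E_n+O(\gamma_n).$$
They are bounded when $b<2\beta$. □

**Theorem 3.2.** *Let $\Gamma\subset\mathbb R^d$ be a convex body, assume (2), and let $\mathcal M\subset\mathbb N$ be infinite. There are $c>0$, depending only on $\Gamma$, and a regular problem with solution set $\Gamma$ such that the following holds for every choice of weights. For infinitely many $m\in\mathcal M$, some run of (1) with*
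$$D=I,\quad\tau=1,\quad f\equiv u,\quad\operatorname{dist}(u,\Gamma)=1,\quad x_1=P_\Gamma u$$
*satisfies $\operatorname{dist}(x_n,\Gamma)\ge c\,\omega(\gamma_m)$ at some $n\ge m$. The anchor $u$ and the selections $z_n^i$ may depend on $m$ and on the weights.*

*Proof.* *Step 1: the problem.* Take $C=Q=H=\mathbb R^d$, $A=I$ and $F_1=F_2=0$. Then $u_n=x_n$ and (3) is trivial.

Put $\vartheta=\min\{1/2,\rho/(2N)\}$, with $N$ from Lemma 2.7. Since $t\le\omega(t)\to0$, we can choose $m_1<m_2<\cdots$ in $\mathcal M$ so that
$$\delta_k:=\vartheta\,\omega(\gamma_{m_k})\le1,\qquad h_k:=\delta_k/100,\qquad h_{k+1}<\gamma_{m_k}^2<h_k/2.$$

Let $\{x^i\}$ be dense in $\mathbb R^d\setminus\Gamma$, and put $\eta_i=|x^i|_\Gamma-1$. Say that $i$ belongs to *stage $k$* if $\gamma_{m_k}^2\le\eta_i\le h_k/2$. The stages are disjoint. For $i$ in stage $k$, let $J_i$ and $p_{i1},\dots,p_{iN}$ be given by Lemma 2.7 for $x^i$ and $\delta_k$. For an index in no stage, choose $\ell\in\Gamma^\circ$ with $\langle\ell,x^i\rangle=1+\eta_i$, and put
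$$J_iy=y-\rho^2\min\{(\langle\ell,y\rangle-1-\eta_i/2)_+,\ \eta_i\}\,\ell.$$
This mapping is nonexpansive and fixes $(1+\eta_i/2)\Gamma$. It moves every point by at most $\rho\eta_i$, and it moves $x^i$ by at least $\rho^2\eta_i/(2R)$.

Define $T_iy=\{J_iy,P_\Gamma y\}$. By (5) and Lemma 2.7(c), $\operatorname{dist}(x^i,\Gamma)\le\kappa\operatorname{dist}(x^i,T_ix^i)$ with $\kappa$ independent of $i$. The function $\sup_i\operatorname{dist}(x,T_ix)$ is $2$-Lipschitz, so density gives (4). Thus the problem is regular and has solution set $\Gamma$.

*Step 2: a boundary point that receives little weight.* Fix weights and a large $k$. Write $m,\gamma,\delta,h$ for $m_k,\gamma_{m_k},\delta_k,h_k$, and put
$$\Delta=\rho h/100=10^{-4}\rho\vartheta\,\omega(\gamma).$$
We shall find a run that reaches distance $\Delta$. Suppose first that $\Delta>\gamma$, and put $l=\lceil2\Delta/\gamma\rceil\le3\Delta/\gamma$. On $\mathcal I=\{m,\dots,m+l-1\}$, (2) gives $1/\gamma_n\le(1+O(\Delta))/\gamma$. Hence, for large $k$,
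$$1.8\Delta\le\sum_{n\in\mathcal I}\gamma_n\le3\Delta.\tag{19}$$

The function
$$\Psi=\sum_{n\in\mathcal I}\ \sum_{i\text{ in stage }k}\lambda_{n,i}\sum_{j=1}^Nk_\delta(p_{ij},\cdot)$$
is a uniformly convergent sum of tents with total coefficient at most $Nl$. By Definition 2.1 and (7), some $p\in\partial\Gamma$ satisfies
$$\Psi(p)\le Nl/\mathcal N(\delta)\le3N\vartheta\Delta/\delta.\tag{20}$$

Consider the ball $p+6\Delta\mathbb B\subset(1+h/16)\Gamma$. The mappings $J_i$ with $\eta_i>h/2$ fix it pointwise. Those with $\eta_i<\gamma^2$ move its points by $O(\gamma^2)$. The others satisfy Lemma 2.7(d). Put $g_n=\sum_{i\ge1}\lambda_{n,i}(x_n-J_ix_n)$. Summing over those $n\in\mathcal I$ for which $x_n$ lies in this ball, we get, for large $k$,
$$\sum\|g_n\|\le\frac{4h}{\rho}\Psi(p)+O(l\gamma^2)\le0.06\Delta+O(\gamma\Delta)\le0.1\Delta.\tag{21}$$

*Step 3: the run.* If $\Delta\le\gamma$, take any $p\in\partial\Gamma$. Let $e$ be a unit outer normal at $p$, and put $u=p+e$ and $x_1=p$. For $n<m$, select $z_n^i=P_\Gamma x_n$. Then $x_m=p+se$ with $s=\operatorname{dist}(x_m,\Gamma)\ge\gamma$. If $s\ge\Delta$, we are done.

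Otherwise $\Delta>\gamma$, and we select $z_n^i=J_ix_n$ for $n\in\mathcal I$. Then
$$x_{n+1}-p=\gamma_ne+(1-\gamma_n)(x_n-p-g_n).$$
By induction, (19) and (21) give $\|x_n-p\|\le4.1\Delta$ for $m\le n\le m+l$. Taking inner products with $e$ and summing, we obtain
$$\operatorname{dist}(x_{m+l},\Gamma)\ge\langle e,x_{m+l}-p\rangle\ge1.8\Delta(1-4.1\Delta)-0.1\Delta\ge\Delta$$
for large $k$. □

**Corollary 3.1.** *Let $\Gamma\subset\mathbb R^d$ be a convex body, and assume (2). A positive nonincreasing sequence $\{\sigma_n\}$ is attainable if and only if $\omega(\gamma_n)=O(\sigma_n)$.*

*For $\gamma_n=1/(n+1)$, the supremum of the exponents $\alpha$ for which $n^{-\alpha}$ is attainable equals*
$$\frac1{1+\chi},\qquad\chi=\limsup_{\delta\to0}\frac{\log\mathcal N(\delta)}{\log(1/\delta)}.$$
*This supremum is the same for constant weights.*

*Proof.* Sufficiency is Theorem 3.1(i). If $\sigma_m/\omega(\gamma_m)\to0$ along an infinite set $\mathcal M$, then Theorem 3.2 contradicts attainability, because $\sigma_n\le\sigma_m$ for $n\ge m$.

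If $\chi'>\chi$, then $\omega(t)\le t^{1/(1+\chi')}$ for small $t$. If $-1<\chi'<\chi$, the reverse inequality holds along a sequence $t\to0$. This gives the exponent, since $\omega(2t)\le2\omega(t)$. By Theorem 3.1(ii), constant weights lose at most a factor $\log_2^2(1/\gamma_n)$. □

**Remark 3.1.** The value $P_\Gamma y$ of $T_iy$ serves only to delay the start. If (1) may be started at any index, the single-valued mappings $J_i$ give the same lower bound. The lower bound does not cover weights that respond to the current iterate, and we do not claim that the norm estimate in Theorem 3.1 is sharp.

## 4. APPLICATIONS AND EXAMPLES

Throughout this section, $\gamma_n=1/(n+1)$ and $\delta$ is small. By the *optimal rate* we mean $\omega(\gamma_n)$, as justified by Corollary 3.1.

### 4.1. Polytopes

**Proposition 4.1.** *For every $d$-dimensional polytope $\Gamma\subset\mathbb R^d$, the optimal rate has order $(\log n)^{d-1}/n$.*

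*Proof.* Put $\Lambda=\log_2(1/\delta)$. It suffices to show that $\mathcal N(\delta)\asymp\Lambda^{d-1}$.

Consider the hyperplanes $a_\nu=(3/2)^l\delta$, where $\nu$ is a vertex of $\Gamma^\circ$ and $l\ge0$ is an integer. Only $O(\Lambda)$ of them meet $\Gamma$, so they divide each facet into $O(\Lambda^{d-1})$ closed cells. On a cell, every $a_\nu$ with $\nu\in\Gamma^\circ$ varies by a factor of at most $3/2$. A tent centred in a cell is therefore at least $1/2$ on it. This proves the upper bound.

For the lower bound, choose faces $E_0\subset\dots\subset E_{d-1}$ with $\dim E_j=j$, and relative interior points $v_j\in E_j$. For $1\le j<d$, let $\nu_j\in\Gamma^\circ$ satisfy $\{x\in\Gamma:\langle\nu_j,x\rangle=1\}=E_{j-1}$. Consider the boundary points
$$y=v_0+\sum_{j=1}^{d-1}2^{-n_j}(v_j-v_0),\qquad d\le n_1\le\dots\le n_{d-1}\le\Lambda,$$
with integer $n_j$. Their number has order $\Lambda^{d-1}$, and they satisfy $a_{\nu_j}(y)\asymp2^{-n_j}$.

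Fix $p\in\partial\Gamma$. By (6), $k_\delta(p,y)$ vanishes unless all the ratios $a_{\nu_j}(y)/a_{\nu_j}(p)$ are less than $2$, and it is at most their geometric mean. Summing geometric series in each $n_j$ gives $\sum_yk_\delta(p,y)=O(1)$, uniformly in $p$ and $\delta$. Summing the covering inequality of Definition 2.1 over these points proves the lower bound. □

### 4.2. Products of balls

**Proposition 4.2.** *Let $\Gamma\subset\mathbb R^d$ be a product of $s$ Euclidean unit balls of dimensions $d_1\ge\dots\ge d_s\ge2$. The optimal rate has order*
$$n^{-2/\min\{d-s+2,\ d_1+3\}}.$$

*Proof.* Put $\alpha_i=(d_i-1)/2$. We show that $\mathcal N(\delta)\asymp\delta^{-\chi}$ with $\chi=\min\{\sum\alpha_i,\,1+\alpha_1\}$. A tent of the product is the minimum of the tents of its factors.

In one ball, write $t(p)=1+\delta-\|p\|=\min_\nu a_\nu(p)$. By (6) and the parallelogram law, $k_\delta(p,y)>0$ implies
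$$\|y-p\|^2\le4t(p),\qquad k_\delta(p,y)\le t(y)/t(p)<2.\tag{22}$$
Conversely, suppose that $|t(y)-t(p)|$ and $\|y-p\|^2$ are at most $t(p)/10$. Then
$$\|p\pm2(y-p)\|^2\le\|p\|^2+t(p)\le(1+\delta)^2,$$
so $k_\delta(p,y)\ge1/2$.

In the $i$-th ball, the shell $t_0\le t\le1.1t_0$ is thus covered by $O(t_0^{-\alpha_i})$ sets $\{k_\delta(p,\cdot)\ge1/2\}$. Summing over shells, $O(\delta^{-\alpha_i})$ such sets cover the ball. The same bound holds for its sphere, with centres on the sphere. Taking products gives $\mathcal N(\delta)=O(\delta^{-\sum\alpha_i})$.

Also $k_\delta(0,\cdot)\ge\delta/2$ on each ball. Using the centres $(0,\dots,p_i,\dots,0)$ with coefficient $2/\delta$ gives $\mathcal N(\delta)=O(\delta^{-1-\alpha_1})$.

For the lower bound, let $y$ be uniformly distributed on the product of the spheres $t(y_1)=\delta$ and $t(y_i)=3\delta$ for $i>1$. Suppose that the tent at $p\in\partial\Gamma$ does not vanish identically there. Then (22) gives $t(p_i)>\delta$ for $i>1$, which forces $t(p_1)=\delta$. If $s=1$, (22) gives $\mathbb E\,k_\delta(p,y)=O(\delta^{\alpha_1})$. If $s>1$, put $t_*=\max_{i>1}t(p_i)\in[\delta,2]$. Then (22) gives
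$$\mathbb E\,k_\delta(p,y)=O\big(\delta^{\alpha_1}\,t_*^{\alpha_2+\dots+\alpha_s}\,\delta/t_*\big)=O(\delta^\chi).$$
Taking expectations in the covering inequality finishes the proof. □

### 4.3. Application to families of projections

Suppose that in a regular problem every function $x\mapsto\operatorname{dist}(x,T_ix)$ is convex, as it is for metric projections. In Lemma 2.5 we then have $\operatorname{dist}(y,Ty)\ge\operatorname{dist}(x,Tx)$, because $x\in\operatorname{conv}(\Gamma\cup\{y\})$. The proofs of Lemma 2.6 and Theorem 3.1 therefore apply with $\mathcal N(\delta)$ replaced by the least number of sets $\{k_\delta(p,\cdot)>0\}$, $p\in\partial\Gamma$, that cover $\partial\Gamma$.

For products of balls, the centres $(0,\dots,p_i,\dots,0)$ show that this number is $O(\delta^{-\alpha_1})$. For polytopes it is bounded. Indeed, let $v$ be a relative interior point of a facet $E$, and fix a sufficiently fine finite net of $E$. For each $y\in E$, a net point $p$ nearest to $(y+v)/2$ has $2p-y\in E$, so $k_\delta(p,y)>0$.

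This gives the following comparison.

| Solution set $\Gamma$ | Optimal rate for nonexpansive families | Upper bound for projections |
|---|---|---|
| Polytope in $\mathbb R^d$ | $(\log n)^{d-1}/n$ | $1/n$ |
| Ball in $\mathbb R^d$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ |
| Product of two discs | $n^{-1/2}$ | $n^{-2/3}$ |
| Product of three or more discs | $n^{-2/5}$ | $n^{-2/3}$ |

Thus, even with the best weights, a nonexpansive family can be slower by a power of $n$ than every regular family of projections with the same solution set.

### 4.4. Application to Hilbert geometry

Let $\operatorname{Ent}\Gamma=\limsup_{r\to\infty}r^{-1}\log\operatorname{Vol}B(0,r)$ be the volume entropy of the Hilbert metric on the interior of $\Gamma$, with its Busemann volume. Let $v(\delta)$ be the least number of vertices of a polytope within Hausdorff distance $\delta$ of $\Gamma$. Vernicos [15] proved that, for $d=2,3$,
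$$\operatorname{Ent}\Gamma=2\limsup_{\delta\to0}\frac{\log v(\delta)}{\log(1/\delta)}.\tag{23}$$

**Proposition 4.3.** *For every convex body in dimension two or three, the exponent in Corollary 3.1 equals $2/(2+\operatorname{Ent}\Gamma)$.*

*Proof.* The Hilbert distance between $p$ and $y$ in $(1+\delta)\Gamma$ is
$$\frac12\log\frac{\max_\nu a_\nu(y)/a_\nu(p)}{\min_\nu a_\nu(y)/a_\nu(p)}.$$
If it is at most $\frac12\log\frac32$, then $k_\delta(p,y)\ge1/2$. In this metric, $\partial\Gamma$ lies in a ball about $0$ of radius $\frac12\log(1/\delta)+O(1)$. Hilbert balls of a given radius have volume bounded below in terms of that radius and $d$ alone [5]. Counting a maximal separated subset of $\partial\Gamma$ therefore gives $\chi\le\frac12\operatorname{Ent}\Gamma$.

Conversely, take a covering by tents with $\sum c_j\le2\mathcal N(\delta)$, and a $\rho\delta$-net of $\partial\Gamma$ with $O(\delta^{-d})$ points. Choose centres independently, with probabilities proportional to $c_j$. Each chosen tent is positive at a given net point with probability at least $1/(2\mathcal N(\delta))$. By the union bound, some $O(\mathcal N(\delta)\log(1/\delta))$ centres suffice to have a positive tent at every net point.

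For these centres, choose $\ell_j\in\Gamma^\circ$ with $\langle\ell_j,p_j\rangle=1$. By (6), $\max_j\langle\ell_j,\cdot\rangle\ge1-2\delta$ on $\partial\Gamma$. Hence the polytope $\{x:\langle\ell_j,x\rangle\le1\text{ for all }j\}$ lies between $\Gamma$ and $\Gamma/(1-2\delta)$. For $d\le3$, it has at most twice as many vertices as facets. By (23), $\frac12\operatorname{Ent}\Gamma\le\chi$. □
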